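# PRESCRIBED PARAMETERS OF THE STRUCTURED BROYDEN FAMILY MUST BE BOUNDED FOR LOCAL Q-SUPERLINEAR CONVERGENCE IN THREE OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Yamaki (1996) proved that the structured Broyden family with unit steps converges locally and q-superlinearly whenever its parameters $\phi_k$ are bounded. We show that, for a parameter sequence fixed in advance, this condition is also necessary when there are at least three variables. For every unbounded sequence, however slowly or rarely it grows, we construct a $C^\infty$ uniformly convex problem on which the method is not even q-linearly convergent. The failing runs start arbitrarily close to the solution, with the exact Hessian. The problem can be chosen as a zero-residual least squares problem, and the result carries over to Tapia's SQP method with at least three degrees of freedom. The restriction on the dimension is sharp: in two variables, certain sparse sequences of arbitrary exponential growth retain local and q-superlinear convergence.

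## 1. Introduction

We study secant methods for the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

near a local minimizer $x_*$. The Hessian is assumed to be a sum

$$\nabla^2 f(x)=C(x)+G(x) \tag{1.2}$$

of two symmetric matrices, of which only $C(x)$ is evaluated. A structured quasi-Newton method keeps a symmetric estimate $A_k$ of the other part and takes the unit steps

$$(C(x_k)+A_k)s_k=-\nabla f(x_k),\qquad x_{k+1}=x_k+s_k. \tag{1.3}$$

It then forms an estimate $y_k^\sharp$ of $G(x_*)s_k$ and updates $A_k$ so that $A_{k+1}s_k=y_k^\sharp$.

Two instances will be used throughout. The first is the ordinary, unstructured method, which we write as

$$C(x)=I,\qquad y_k^\sharp=\nabla f(x_{k+1})-\nabla f(x_k)-s_k. \tag{U}$$

The second is the least squares problem $f=\frac12\|r\|^2$ with the secant vector of Dennis (see [4]):

$$C(x)=\nabla r(x)\nabla r(x)^T,\qquad y_k^\sharp=(\nabla r(x_{k+1})-\nabla r(x_k))\,r(x_{k+1}). \tag{L}$$

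Here $\nabla r$ is the transposed Jacobian.

The structured Broyden family of updates depends on a scalar $\phi_k$. Local and q-superlinear convergence was established for the DFP member $\phi_k=1$ by Dennis and Walker [6], for the BFGS member $\phi_k=0$ by Dennis, Martinez and Tapia [5], and for $0\le\phi_k\le1$ by Engels and Martinez [7]. Yabe and Yamaki [16] proved it for every bounded sequence $\{\phi_k\}$, building on Stachurski's theorem [13] for the unstructured family.

Byrd, Liu and Nocedal [1] studied negative parameters in line search methods. They showed that these must be restricted in terms of the value, depending on the current iterate, at which the update becomes singular. The explicit rates of Rodomanov and Nesterov [12] and of Jin and Mokhtari [8] concern the range $[0,1]$. We know of no earlier result that decides whether the boundedness assumption of [13, 16] is needed.

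One might expect slow growth to be harmless. In the estimates of [16], $\phi_k$ multiplies the square of a secant residual, and these squares are summable. We prove the following for sequences $\{\phi_k\}$ fixed in advance.

- If $n\ge3$, no unbounded sequence guarantees local and q-superlinear convergence, even for $C^\infty$ problems of type (U) or (L) and exact initial Hessians (Theorem 1).
- If $n\ge3$ and the sequence is unbounded below, the iteration can break down. If it is unbounded and $\liminf\phi_k>1$, all late error ratios can be arbitrarily close to one (Theorem 2).
- There are sparse sequences of arbitrary exponential growth that give local r-superlinear convergence in every dimension (Theorem 3) and local q-superlinear convergence for $n=2$ (Theorem 4).

Thus Theorem 1 cannot be extended to two variables, and its conclusion cannot be strengthened to nonconvergence.

Prescribing iterates and then interpolating an objective is an established way to obtain counterexamples; see Dai [3] and Mascarenhas [10]. Liu, Li and Wen [9] and Xu and Hu [15] use disjoint smooth corrections of a quadratic to study the order of BFGS with exact line searches. The construction in [15] also prolongs, by a small change of gradient, a run that would otherwise terminate. We borrow both devices. Our additional tool is to solve the iteration backwards. This lets us plant a small error in $A_k$, keep it undetected until a large parameter arrives, and repeat the process indefinitely.

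Section 2 fixes the method and the assumptions, and Section 3 contains three lemmas. The negative results are proved in Section 4 and the positive ones in Section 5. Section 6 treats least squares and equality constrained problems.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $\preceq$ for the order of symmetric matrices. Convergence is r-superlinear if $\|x_k-x_*\|^{1/k}\to0$.

## 2. Structured Broyden Family with Prescribed Parameters

Put

$$B_k=C(x_k)+A_k,\qquad B_k^\sharp=C(x_{k+1})+A_k,\qquad z_k=C(x_{k+1})s_k+y_k^\sharp .$$

The family of [7, 16] is

$$A_{k+1}=A_k+\Delta(s_k,B_k^\sharp s_k,z_k,\phi_k), \tag{2.1}$$

where

$$\Delta(s,w,z,\phi)=-\frac{ww^T}{s^Tw}+\frac{zz^T}{s^Tz}+\phi\,(s^Tw)\,vv^T,\qquad v=\frac{z}{s^Tz}-\frac{w}{s^Tw}. \tag{2.2}$$

Since $v^Ts=0$, we have

$$\Delta(s,w,z,\phi)\,s=z-w. \tag{2.3}$$

We use the assumptions of [16]. The function $f$ is twice continuously differentiable on an open convex neighborhood $D$ of $x_*$, and there are positive constants $\xi,\zeta,p$ such that the following hold.

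**(A1)** For $x,x'\in D$, $\ \|\nabla^2f(x)-\nabla^2f(x_*)\|\le\xi\|x-x_*\|^p$ and $\|C(x)-C(x')\|\le\xi\|x-x'\|^p$.

**(A2)** $\nabla^2f(x_*)$ is positive definite.

**(A3)** Whenever $x_k,x_{k+1}\in D$,
$$\|y_k^\sharp-G(x_*)s_k\|\le\zeta\max(\|x_k-x_*\|,\|x_{k+1}-x_*\|)^p\,\|s_k\| .$$

Call a real sequence $\{\phi_k\}$ *admissible in dimension $n$* if every problem in $n$ variables satisfying (A1)–(A3) has the following property. There are $\varepsilon,\delta>0$ such that, whenever $\|x_0-x_*\|\le\varepsilon$ and $\|B_0-\nabla^2f(x_*)\|\le\delta$, the iteration (1.3), (2.1) is well defined and either reaches $x_*$ or converges to it q-superlinearly.

**Theorem A** ([16], Theorems 1 and 2) *Every bounded sequence is admissible in every dimension.*

In this definition $\phi_k$ depends on $k$ alone. Rules that compute $\phi_k$ from the iterates, such as the symmetric rank-one update, are not the subject of this paper.

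## 3. Basic Preliminaries

Fix $\{\phi_k\}$ and one of the settings (U) and (L), with $r:R^n\to R^n$ in the latter. We first describe runs without reference to an objective function.

A *state* is a quadruple $X=(x,r,J,A)$ with $x,r\in R^n$, $J$ nonsingular and $A$ symmetric. In (L), $r$ and $J$ stand for $r(x)$ and $\nabla r(x)$. In (U), $r$ stands for $\nabla f(x)$ and $J$ is always $I$. The distance between two states is the largest of the distances between their components.

For two states $X,X_+$ put $s=x_+-x$ and

$$w=(J_+J_+^T+A)s,\qquad z=J_+J_+^Ts+y^\sharp,\qquad y^\sharp=\begin{cases}r_+-r-s&\text{in (U)},\\ (J_+-J)r_+&\text{in (L)}.\end{cases}$$

We call $X\to X_+$ a *step of index $k$* if the matrices $JJ^T+A$, $J_+J_+^T+A$ and $J_+J_+^T+A_+$ are positive definite, $s^Tz>0$, and

$$(JJ^T+A)s=-Jr,\qquad A_+=A+\Delta(s,w,z,\phi_k). \tag{3.1}$$

A *chain* is a succession of steps with indices $0,1,2,\dots$, and its length is the number of steps. If a problem takes the values listed in a chain, then the chain is a run of the method on that problem.

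The *model problem* is $f(x)=\frac12\|x\|^2$, with $r(x)=x$ in (L). Its states are written

$$[x,A]=(x,x,I,A).$$

Steps between such states remain steps when all points are multiplied by the same $\tau>0$. If $I+A$ is positive definite, $x\ne0$ and $Ax=0$, then $[x,A]\to[0,A]$ is a step of any index, because $w=z=s$. We call it a *closing step*.

The first lemma says that a chain which has reached the solution can be reopened by an arbitrarily small change of its past.

**Lemma 1** *Suppose that a finite chain ends with the closing step $[x,A]\to[0,A]$. For every $(x',A')$ sufficiently close to $(0,A)$, with $A'$ symmetric and $A'x=0$, there is a chain of the same length that ends at $[x',A']$. It tends to the given chain as $(x',A')\to(0,A)$.*

Proof. We work backwards and keep every displacement $s$ unchanged. Let $\bar X\to\bar X_+$ be a step of the given chain, with parameter $\phi$, and let $X_+$ be near $\bar X_+$. It suffices to define a state $X$ that satisfies (3.1), depends continuously on $X_+$, and equals $\bar X$ when $X_+=\bar X_+$. The positivity and nonsingularity conditions then persist by continuity. In all cases the point of $X$ is $x_+-s$.

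In (U), define successively

$$z=(I+A_+)s,\qquad r=r_+-z,\qquad A=A_+-\Delta(s,-r,z,\phi).$$

By (2.3), $(I+A)s=-r$, and so (3.1) holds.

In (L), suppose first that the step is not the last one. Then $\bar r_+\neq0$, because a nonzero displacement follows. Let $\bar w$ be the vector $w$ of the given step, and define successively

$$z=(J_+J_+^T+A_+)s,\qquad A=A_+-\Delta(s,\bar w,z,\phi),$$

$$J=\bar J+\frac{\big((J_+-\bar J)r_+-A_+s\big)r_+^T}{\|r_+\|^2},\qquad r=-J^{-1}(JJ^T+A)s .$$

By (2.3), $(J_+J_+^T+A)s=\bar w$. Also $(J_+-J)r_+=A_+s$, so that $z=J_+J_+^Ts+y^\sharp$. Hence (3.1) holds. In both settings the formulas return $\bar X$ at $X_+=\bar X_+$, because the given step satisfies the secant equation $\bar A_+s=y^\sharp$.

For the last step in (L), take the state $(x'+x,\,x,\,I,\,A')$. Here $s=-x$ and $y^\sharp=0$. Since $A'x=0$, we have $w=z=s$, and (3.1) holds. ∎

The second lemma records two calculations for the model problem. For BFGS and DFP, planar recurrences of the kind in (b) go back to Powell [11].

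**Lemma 2** *Consider the model problem.*

*(a) Let $0<\beta<1$, $E(\beta)=\beta(e_1e_2^T+e_2e_1^T)$ and $\mu=1+(\phi_K-1)\beta^2$. Iteration $K$ takes $[e_1+\beta e_2,E(\beta)]$ to $[\beta e_2,(\mu-1)e_2e_2^T]$. If $\mu>0$ and $\mu\ne1$, then*

$$[e_1+\beta e_2,E(\beta)]\to[\beta e_2,(\mu-1)e_2e_2^T]\to[(1-1/\mu)\beta e_2,0]\to[0,0] \tag{3.2}$$

*are steps of indices $K,K+1,K+2$, whatever $\phi_{K+1}$ and $\phi_{K+2}$ may be.*

*(b) Let $B=I+d\,qq^T$ with $d>-1$ and $\|q\|=1$, and let $q$ and the step $s\neq0$ lie in a given plane. Put $u=s/\|s\|$, define $\theta\in[0,\pi/2]$ by $\sin\theta=|q^Tu|$, and let $q_+$ be a unit vector of the plane orthogonal to $u$. The update with parameter $\phi$ gives $B_+=I+d_+q_+q_+^T$, where*

$$d_+=d\cos^2\theta\;\frac{1+\phi\,d\sin^2\theta}{1+d\sin^2\theta}. \tag{3.3}$$

*If $d_+>-1$, the next step satisfies*

$$\frac{s_+}{\|s\|}=d\sin^2\theta\;u\pm\frac{d\sin\theta\cos\theta}{1+d_+}\,q_+ . \tag{3.4}$$

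*If moreover $d\ne0$ and $0<\theta<\pi/2$, the next angle satisfies*

$$\tan\theta_+=\frac1{(1+d_+)\tan\theta}. \tag{3.5}$$

Proof. For the model problem, $z=s$, $B^\sharp=B$ and $x_+=(I-B)s$. In an orthonormal basis of the plane whose first vector is parallel to $s$, the update is

$$\begin{pmatrix}a&c\\c&a'\end{pmatrix}\longmapsto\begin{pmatrix}1&0\\0&a'+(\phi-1)c^2/a\end{pmatrix}.$$

In (a), the first step is $s=-e_1$, with $a=a'=1$ and $|c|=\beta$. The next two steps are parallel to $e_2$ and have $c=0$. In (b), we have $a=1+d\sin^2\theta$, $|c|=|d|\sin\theta\cos\theta$ and $a'=1+d\cos^2\theta$, which gives (3.3). The formula $s_+=B_+^{-1}(B-I)s$ gives (3.4), and (3.5) follows. ∎

Call a problem of type (U) or (L) *regular* if $f$, and also $r$ in (L), is $C^\infty$, agrees with the model problem outside the unit ball and to infinite order at $0$, and if $\frac12I\preceq\nabla^2f\preceq\frac32I$ everywhere. A regular problem satisfies (A1)–(A3) with $x_*=0$ and $p=1$. In (L) its residual at the solution is zero.

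**Lemma 3** *There is a constant $c\in(0,1/2)$, depending only on $n$, with the following property. Let $U_1,U_2,\dots$ be disjoint closed balls in $\{0<\|x\|\le1\}$, with centers $\bar x^{\ell}$ and radii $R_\ell$. Let $x^\ell,r^\ell,J^\ell$ and symmetric matrices $S^\ell$ satisfy*

$$\max\big(\|x^\ell-\bar x^\ell\|,\ \|r^\ell-\bar x^\ell\|,\ \|J^\ell-I\|,\ \|S^\ell\|\big)\le c\,2^{-\ell}R_\ell^{\ell+3}, \tag{3.6}$$

*with $J^\ell=I$ in (U). Then there is a regular problem that takes the values $r^\ell,J^\ell$ at $x^\ell$, has $G(x^\ell)=S^\ell$, and agrees with the model problem to infinite order at every point outside the balls.*

Proof. Let $\chi\in C^\infty$ equal one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$. Put $\chi_\ell(x)=\chi((x-\bar x^\ell)/R_\ell)$ and $Q_\ell(x)=\frac12(x-x^\ell)^TS^\ell(x-x^\ell)$. In (U) and (L), respectively, define

$$f(x)=\tfrac12\|x\|^2+\sum_\ell\chi_\ell(x)\Big[(r^\ell-x^\ell)^T(x-x^\ell)+Q_\ell(x)\Big],$$

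$$r(x)=x+\sum_\ell\chi_\ell(x)\Big[r^\ell-x^\ell+(J^\ell-I)^T(x-x^\ell)+Q_\ell(x)\frac{r^\ell}{\|r^\ell\|^2}\Big].$$

Since $\chi_\ell=1$ near $x^\ell$, the required values are taken.

As $0\notin U_\ell$, we have $\|r^\ell\|\ge R_\ell/2$. Hence the $C^N$ norm of the $\ell$-th term is at most $M_N\,c\,2^{-\ell}R_\ell^{\ell+2-N}$, where $M_N$ depends only on $N$ and $n$. The series therefore converges in every $C^N$. Its $C^2$ norm is at most $M_2c$, which gives the Hessian bounds when $c$ is small. Finally, each term vanishes near any point outside the balls, so all derivatives of the sum vanish at such a point. ∎

## 4. Loss of Q-Superlinear Convergence

We now prove the converse of Theorem A. The coordinate $e_3$ is used for waiting, while the error $E(\beta)$ lies undetected in the plane of $e_1$ and $e_2$. When a large parameter arrives, (3.2) produces one bad step and then restores the exact matrix, so that the process can begin again.

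**Theorem 1** *Let $n\ge3$ and let $\{\phi_k\}$ be any unbounded real sequence. In each of the settings (U) and (L), there are a regular problem and a sequence of starting points tending to $x_*=0$ with the following property. From each of these points, with $B_0=\nabla^2f(x_0)$, the iteration is well defined, every $B_k$ is positive definite, $0\ne x_k\to0$, and*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}\ge1. \tag{4.1}$$

*If $\{\phi_k\}$ is unbounded below, the upper limit can be made infinite. Consequently, for $n\ge3$, a sequence is admissible if and only if it is bounded.*

Proof. Put $\mu_j=1/(j+1)$ if $\{\phi_k\}$ is unbounded below, and $\mu_j=j+1$ otherwise. In either case, for each $j\ge1$ there are arbitrarily large $K$ for which

$$\beta=\sqrt{\frac{\mu_j-1}{\phi_K-1}} \tag{4.2}$$

is real, positive and as small as we wish.

*Bookkeeping.* We build countably many chains together. At any moment there are finitely many finite chains, each ending with a closing step.

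Each non-final state is created as a model state $[\bar x^\ell,\bar A^\ell]$, where the labels $\ell=1,2,\dots$ are assigned in order of creation. At that time it receives a closed ball $U_\ell$, with center $\bar x^\ell$ and radius $R_\ell$, which misses the origin and all other balls. It also receives a tolerance $\eta_\ell>0$ such that

(i) $\eta_\ell\le c\,2^{-\ell}R_\ell^{\ell+3}$, and $\eta_\ell\le\eta_{\ell-1}$ if $\ell>1$;

(ii) $JJ^T+A$ is positive definite whenever $\|J-I\|\le\eta_\ell$ and $\|A-\bar A^\ell\|\le\eta_\ell$.

The state will be moved later, but it will always stay at distance less than $\eta_\ell$ from $[\bar x^\ell,\bar A^\ell]$.

The basic operation is to *attach* to a chain a finite list of model steps that starts at $[x',A']$ and ends with a closing step. We multiply the points of the list by a small $\tau>0$, use Lemma 1 to make the chain end at $[\tau x',A']$, and append the list.

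Suppose that $A'$ meets the requirements of Lemma 1 and is close enough to the final matrix of the chain. Then, in the $N$-th attachment of the construction, we can take $\tau$ so small that:

- every existing labelled state moves by less than $2^{-N}$ and stays within its tolerance;
- the new points lie outside the existing balls and have norm less than $1/(2N)$.

The new non-final states then receive labels, balls and tolerances, in their order along the chain. In the lists used below their points are distinct and nonzero, so this is possible.

*The stages.* Let $i_1,i_2,\dots$ be a sequence in which every positive integer occurs infinitely often. Stage $j$ extends chain number $i_j$, which either does not yet exist or ends at $[0,0]$.

1. Attach $[e_3,0]\to[0,0]$. If the chain does not exist, this step, scaled as above, starts it.
2. Choose $K$ greater than the present length of the chain, with $\beta$ in (4.2) so small that $\beta<1$ and $[e_3,E(\beta)]\to[0,E(\beta)]$ can be attached. Lemma 1 applies because $E(\beta)e_3=0$. Attach this step repeatedly, each time with a new $\tau$, until the chain has length $K$. The repetitions do not change the final matrix, so they impose no further condition on $\beta$.
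3. Attach the three steps (3.2), in which $\mu=\mu_j$. Take the tolerances of the states of indices $K+1$ and $K+2$ so small that, within them, $\|x_{K+2}\|/\|x_{K+1}\|$ differs from $|1-1/\mu_j|$ by at most $1/j$.

The chain again ends at $[0,0]$, so the construction can continue.

*The limit.* Each labelled state converges to a state $(x^\ell,r^\ell,J^\ell,A^\ell)$ at distance at most $\eta_\ell$ from $[\bar x^\ell,\bar A^\ell]$.

Consider two consecutive limit states of one chain. Their points lie in disjoint balls, so $s\ne0$. By (ii) and the monotonicity of the tolerances, the three matrices in the definition of a step are positive definite. The equation $(J_+J_+^T+A_+)s=z$ passes to the limit. Hence $s^Tz>0$ and $s^Tw>0$, and (3.1) passes to the limit as well. We have thus obtained infinitely many infinite chains.

Apply Lemma 3 with $S^\ell=A^\ell$ for the initial states of the chains and $S^\ell=0$ for all other states. Initial states have $\bar A^\ell=0$, so (3.6) holds. On the resulting regular problem, every chain is a run with $A_0=G(x_0)$, that is, with $B_0=\nabla^2f(x_0)$.

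Since $x^\ell\to0$, every run converges to $0$ and the starting points tend to $0$. Every chain is extended at infinitely many stages, and $|1-1/\mu_j|$ tends to $\infty$ for the first choice of $\mu_j$ and to $1$ for the second. This proves the assertions about the ratios. The last assertion follows from Theorem A, because $\nabla^2f(x_0)\to\nabla^2f(0)$ along the starting points. ∎

In particular, no condition $|\phi_k|\le\Phi_k$ with an unbounded sequence $\{\Phi_k\}$ can replace boundedness in Theorem A when $n\ge3$. For sequences that tend to $+\infty$ or $-\infty$, at any speed, the failure is more severe.

**Theorem 2** *Let $n\ge3$. In each of the settings (U) and (L), and in each of the following cases, there are a regular problem and starting points $x_0^{(i)}\to0$ whose runs, with $B_0=\nabla^2f(x_0^{(i)})$, behave as stated.*

*(a) If $\{\phi_k\}$ is unbounded below, each run reaches a nonstationary point at which the linear system in (1.3) has no solution.*

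*(b) If $\{\phi_k\}$ is unbounded and $\liminf\phi_k>1$, the $i$-th run is well defined, never reaches $0$, and satisfies $\|x_{k+1}\|\ge(1-1/i)\|x_k\|$ for all large $k$.*

Proof. Let $\Pi$ be the plane spanned by $e_1$ and $e_2$. Build each chain by parts 1 and 2 of a single stage, using in place of $E(\beta)$ any sufficiently small symmetric matrix $A$ with range in $\Pi$. Then use Lemma 1 to make the chain end at $[\tau x',A]$, for a chosen nonzero $x'\in\Pi$ and a small $\tau$. The length $K$ may be any large integer, chosen with $A$ or after it.

All balls are centered on the $e_3$-axis and miss the origin, so they miss $\Pi$. The problem given by Lemma 3 therefore agrees with the model problem to infinite order on $\Pi$. From index $K$ on, each run is a model run in $\Pi$.

(a) Take $A=E(\beta)$ and $x'=e_1+\beta e_2$, with $\beta=(1-\phi_K)^{-1/2}$ small. By Lemma 2(a), $B_{K+1}=I-e_2e_2^T$, while $\nabla f(x_{K+1})=\tau\beta e_2$.

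(b) Fix $\alpha\in(0,1]$ with $\phi_k\ge1+\alpha$ for all large $k$, and take $K$ in this range. Choose $\vartheta\in(0,1/2]$ so small that

$$\omega=(1+\alpha/9)(1+4\vartheta^2)^{-2}>1.$$

Take $A=d_Ke_2e_2^T$ with a fixed small $d_K>0$. Use the notation of Lemma 2(b), with $t_k=\tan\theta_k$, and choose $x'$ so that $t_K=\vartheta$. By (3.3), the choice of $K$ makes $d_{K+1}$ as large as we wish. We require

$$d_{K+1}\ge\max\Big(\vartheta^{-2},\ \frac{3\omega}{(\omega-1)\vartheta}\Big), \tag{4.3}$$

so that $t_{K+1}\le\vartheta$ by (3.5).

Put $\pi_k=d_k\sin^2\theta_k$. For $k\ge K$, (3.3) gives

$$d_{k+1}\ge\frac{d_k}{1+t_k^2}\Big(1+\frac{\alpha\pi_k}{1+\pi_k}\Big). \tag{4.4}$$

Together with (3.5), this yields, for $k>K$,

$$t_{k+1}=t_{k-1}\frac{1+d_k}{1+d_{k+1}}\le t_{k-1}(1+t_k^2)=t_{k-1}+\frac{t_k}{1+d_k}. \tag{4.5}$$

Suppose that $t_k,t_{k+1}\le2\vartheta$ and $d_k\ge2$. Then $d_{k+1}\ge d_k/2\ge1$, and

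$$\pi_k\pi_{k+1}\ge\frac{d_kd_{k+1}}{4(1+d_{k+1})^2}\ge\frac{d_k}{16\,d_{k+1}} .$$

Thus either $d_{k+1}\ge4d_k$ or $\max(\pi_k,\pi_{k+1})\ge1/8$. In both cases (4.4) gives $d_{k+2}\ge\omega d_k$.

It follows that, as long as $t_K,\dots,t_k\le2\vartheta$,

$$\sum_{j=K+1}^{k}\frac1{d_j}\le\frac{3\omega}{(\omega-1)d_{K+1}}\le\vartheta .$$

Summing (4.5) then gives $t_{k+1}\le2\vartheta$. By induction, $t_k\le2\vartheta$ and $d_k\ge1/\vartheta$ for all $k>K$.

Finally, $x_{k+1}=\frac{d_k}{1+d_k}q_kq_k^Tx_k$. For $k>K$ the point $x_k$ is therefore parallel to $q_{k-1}$, and

$$\frac{\|x_{k+1}\|}{\|x_k\|}=\frac{d_k}{1+d_k}\cos\theta_{k-1}\ge\frac1{(1+\vartheta)\sqrt{1+4\vartheta^2}} .$$

For the $i$-th run, take $\vartheta$ so small that the right side exceeds $1-1/i$. ∎

## 5. Superlinear Convergence with Sparse Unbounded Parameters

This section shows the limits of Theorem 1. Fix any $\Gamma>1$, put $K_j=j!$, and assume that

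$$0\le\phi_k\le\Gamma^k\ \text{ for }k\in\{K_2,K_3,\dots\},\qquad \phi_k=0\ \text{ for all other }k. \tag{5.1}$$

We call $K_2,K_3,\dots$ the *exceptional* indices. All of them are even.

The next proof uses the trace and determinant potential of Byrd and Nocedal [2], applied to the inverse matrix as in [12].

**Theorem 3** *Suppose that (A1)–(A3) and (5.1) hold, with $n$ arbitrary. If $x_0$ and $B_0$ are sufficiently close to $x_*$ and $\nabla^2f(x_*)$, the iteration is well defined and either reaches $x_*$ or converges to it r-superlinearly.*

Proof. By an affine change of variables, assume that $x_*=0$ and $\nabla^2f(0)=I$. Let $\|B_0-I\|\le1/5$. Put

$$g_k=\nabla f(x_k),\qquad H_k=B_k^{-1},\qquad u_k=s_k/\|s_k\|,\qquad \epsilon_k=\|x_k\|^p .$$

The constants in $O(\cdot)$ depend only on the problem and on $\Gamma$.

*One iteration.* Suppose that $x_k\ne0$ is small, $H_k$ is positive definite and $\|H_k\|\le3/2$. Then

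$$x_{k+1}=(I-H_k)x_k+O(\epsilon_k\|x_k\|),\qquad\|x_{k+1}\|\le(1+O(\epsilon_k))\|x_k\|. \tag{5.2}$$

By (A1) and (A3), both $z_k$ and $g_{k+1}-g_k$ equal $s_k+O(\epsilon_k\|s_k\|)$, and $B_k^\sharp=B_k+O(\epsilon_k)$. Hence $B_k^\sharp$ is positive definite, its inverse is $H_k^\sharp=H_k+O(\epsilon_k)$, and $\det B_k^\sharp=(1+O(\epsilon_k))\det B_k$. Moreover,

$$g_{k+1}=z_k-B_k^\sharp s_k+O(\epsilon_k\|s_k\|). \tag{5.3}$$

Let $B_{k+1}^0$ be the matrix that $\phi_k=0$ would produce. Its inverse is

$$H_{k+1}^0=\Big(I-\frac{s_kz_k^T}{s_k^Tz_k}\Big)H_k^\sharp\Big(I-\frac{z_ks_k^T}{s_k^Tz_k}\Big)+\frac{s_ks_k^T}{s_k^Tz_k}=P_kH_kP_k+u_ku_k^T+O(\epsilon_k), \tag{5.4}$$

where $P_k=I-u_ku_k^T$. Since $\phi_k\ge0$, we have $B_{k+1}\succeq B_{k+1}^0$. Therefore

$$\|H_{k+1}\|\le\|H_{k+1}^0\|\le\max(1,\|H_k\|)+O(\epsilon_k). \tag{5.5}$$

By (5.2) and (5.5), there is a small constant $\bar\epsilon>0$ with the following property. As long as

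$$\epsilon_0+\dots+\epsilon_k\le\bar\epsilon, \tag{5.6}$$

the iteration is well defined up to index $k+1$, with $\|H_i\|\le3/2$ and $\|x_i\|\le2\|x_{i'}\|$ for $i'\le i\le k+1$. We work under (5.6) and verify it at the end.

*The potential.* Put $V(B)=\ln\det B+\operatorname{tr}B^{-1}-n$ and $V_k=V(B_k)$. Each eigenvalue makes a nonnegative contribution to $V$, so $V_k\ge0$ and $\|B_k\|\le\exp(V_k+1)$. Define

$$a_k=\frac{s_k^TB_k^\sharp s_k}{s_k^Tz_k},\qquad b_k=\frac{z_k^TH_k^\sharp z_k}{s_k^Tz_k},\qquad\gamma_k=\ln(a_kb_k)+(b_k-1-\ln b_k).$$

We have $b_k=u_k^TH_ku_k+O(\epsilon_k)\le2$, and $a_kb_k\ge1$ by the Cauchy–Schwarz inequality. Both terms of $\gamma_k$ are therefore nonnegative. The standard determinant formula for the family is

$$\det B_{k+1}=\frac{1+\phi_k(a_kb_k-1)}{a_k}\det B_k^\sharp .$$

Using it with $\phi_k=0$ and taking the trace in (5.4), we get

$$V(B_{k+1}^0)=V_k-\gamma_k+O(\epsilon_k). \tag{5.7}$$

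At an exceptional index the factor in the determinant formula is at most $2(1+\Gamma^k)$, so $V_{k+1}\le V_k+O(k)$. Since $K_1+\dots+K_j\le2K_j$, it follows that

$$V_k=O(K_j),\qquad\sum_{K_j<i<k}\gamma_i=O(K_j)\qquad(K_j<k\le K_{j+1}). \tag{5.8}$$

*The steps.* If $\phi_k=0$, then (5.3) and (5.4) give

$$s_{k+1}=(a_k-1)s_k+a_k(b_ks_k-H_k^\sharp z_k)+O(\epsilon_k\|s_k\|).$$

For every $k$ we also have

$$\|H_k^\sharp z_k-s_k\|^2\le\|H_k^\sharp\|\,(a_k+b_k-2)\,s_k^Tz_k. \tag{5.9}$$

Since $a_k\le\exp(\gamma_k+1)$, the ratio $\|s_{k+1}\|/\|s_k\|$ is $O(\exp\gamma_k)$ when $\phi_k=0$. It tends to zero with $\gamma_k+\epsilon_k$, because $a_k$ and $b_k$ then tend to one. Hence for each $\nu\in(0,1)$ there is a constant $L$ such that

$$\|s_{k+1}\|\le\nu\exp\big(L(\gamma_k+\epsilon_k)\big)\|s_k\|\qquad\text{if }\phi_k=0 .$$

Multiply these inequalities from index $K_j+1$ on. Using (5.8), $\|s_{K_j+1}\|=O(\|x_0\|)$ and $\|x_k\|\le2\|B_k\|\|s_k\|$, we obtain a constant $L(\nu)\ge1$ such that

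$$\|x_k\|\le\nu^k\exp\big(L(\nu)K_j\big)\|x_0\|\qquad(K_j<k\le K_{j+1}). \tag{5.10}$$

If $k\ge L(\nu)K_j$, the right side is at most $(3\nu)^k\|x_0\|$. Otherwise, apply (5.10) at the index $K_j$ with $\nu'=\nu^{L(\nu)}/3$. Since $K_{j-1}/K_j\to0$, we get for all large $j$

$$\|x_k\|\le2\|x_{K_j}\|\le2(\nu')^{K_j}\exp\big(L(\nu')K_{j-1}\big)\|x_0\|\le\nu^k\|x_0\| .$$

Thus $\|x_k\|\le\Omega_k\|x_0\|$ for a sequence $\{\Omega_k\}$ that is independent of the run and satisfies $\Omega_k^{1/k}\to0$. Under (5.6), this bound holds up to index $k+1$. If $\|x_0\|^p\sum_k\Omega_k^p\le\bar\epsilon$, then (5.6) follows for all $k$ by induction. ∎

In two variables, a large parameter can still spoil some steps. The point of the next proof is that, once this has happened late in a run, the error in the matrix can never become hidden again.

**Theorem 4** *Every sequence satisfying (5.1) is admissible in dimension two.*

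Proof. Let $n=2$ and consider a nonterminating run from Theorem 3, with the same notation. We know that $\|x_k\|^{1/k}\to0$ and $\|H_k\|\le3/2$, and that $\|B_k\|$ and $\phi_k$ are at most $\exp(O(k))$.

Let $q_{k+1}$ be a unit vector orthogonal to $u_k$, and put $d_{k+1}=q_{k+1}^TB_{k+1}q_{k+1}-1\ge-1/3$. The secant equation gives $B_{k+1}u_k=u_k+O(\epsilon_k)$, and so

$$B_{k+1}=I+d_{k+1}q_{k+1}q_{k+1}^T+O(\epsilon_k). \tag{5.11}$$

The same holds for $B_{k+1}^0$, with a number $d_{k+1}^0\le d_{k+1}$. Call an exceptional index $K$ *active* if

$$d_{K+1}>\max(d_{K+1}^0,0)+2^{-K}. \tag{5.12}$$

*Case 1: finitely many indices are active.* The function $V$ is Lipschitz on $\{B\succeq I/2\}$. By (5.11),

$$V_{k+1}=\psi(d_{k+1})+O(\epsilon_k),\qquad\psi(d)=\ln(1+d)+\frac1{1+d}-1,$$

and likewise for $B_{k+1}^0$. Now $\psi$ decreases for $d\le0$, and $\psi'\le1$. Hence $\psi(d_{k+1})\le\psi(d_{k+1}^0)+2^{-k}$ for all large $k$. By (5.7),

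$$V_{k+1}\le V_k-\gamma_k+2^{-k}+O(\epsilon_k).$$

So $\{B_k\}$ is bounded and $\gamma_k\to0$. Then (5.9) and (5.3) give $g_{k+1}=o(\|s_k\|)=o(\|x_k\|)$, which is q-superlinear convergence.

*Case 2: infinitely many indices are active.* Define $\theta_k\in[0,\pi/2]$ by $\sin\theta_k=|q_k^Tu_k|$, and put $t_k=\tan\theta_k$.

We compare iteration $k$ with the model iteration for the matrix $I+d_kq_kq_k^T$ and the direction $u_k$. After $s_k$ and $z_k$ are divided by $\|s_k\|$, the data differ by $O(\epsilon_{k-1})$, the denominators in (2.2) are at least $1/2$, and all entries are at most $\exp(O(k))$. Therefore:

(E) Relations (3.3) and (3.4) hold at iteration $k$ with additive errors at most $\exp(O(k))\,\epsilon_{k-1}$. The same is true of (3.3) for $d_{k+1}^0$, with $\phi=0$.

From (5.2) and (5.11) we also have

$$\|x_{k+1}\|\le\Big(\frac{|d_k|}{1+d_k}+O(\epsilon_{k-1})\Big)\|x_k\|. \tag{5.13}$$

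The errors in (E) decay faster than any geometric sequence.

Let $K$ be a large active index. All constants below are independent of $K$. By (5.12) and (E),

$$\frac{\phi_Kd_K^2\sin^2\theta_K\cos^2\theta_K}{1+d_K\sin^2\theta_K}\ge2^{-K-1}.$$

Thus $|d_K|$, $\sin\theta_K$ and $\cos\theta_K$ are all at least $\exp(-O(K))$. Consequently $|\ln t_K|=O(K)$, and (3.5) holds at iteration $K$ with relative error at most $2^{-K}$. Also $d_{K+1}>2^{-K}$.

We claim that, if $K$ is large enough, the following holds for every $k>K$.

(P;$k$) We have $d_k>0$ and $\|x_{k+1}\|\le2d_k\|x_k\|$, and (3.3) and (3.5) hold at iteration $k$ with relative errors at most $2^{-k}$.

Assume (P;$i$) for $K<i<k$. Then $d_k>0$. Let $i$ be even, with $K\le i\le k-2$. Since $\phi_{i+1}=0$, two uses of (3.5) and one of (3.3) give

$$t_{i+2}=\big(1+O(2^{-i})\big)\,t_i\Big(1+\frac{d_{i+1}}{1+(1+d_{i+1})^2t_i^2}\Big). \tag{5.14}$$

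Apart from its first factor, the right side lies between $t_i$ and $t_i+1/2$. So $t_K/2\le t_i\le2(t_K+i)$ for even $i$ with $K\le i\le k$. Using (3.5) for the odd indices, and then (3.3), we find constants $c_1,c_2$ such that

$$|\ln t_i|\le c_1i\quad(K\le i\le k),\qquad d_{i+1}\ge\exp(-c_2i)\,d_i\quad(K<i<k). \tag{5.15}$$

At iteration $k$, the right side of (3.3) and both coefficients in (3.4) are therefore at least $\exp(-O(k))\,d_k$ in absolute value. By (E) and (5.13), there is a constant $c_3$ such that (P;$k$) follows from

$$\epsilon_{k-1}\le\exp(-c_3k)\,d_k. \tag{5.16}$$

To prove (5.16), fix an integer $N\ge1/p$. If $d_k\ge1$ or $k\le K+N+1$, then $d_k\ge\exp(-O(k))$, and (5.16) follows from r-superlinear convergence. In the remaining case, (5.15) and the induction hypothesis give

$$\epsilon_{k-1}\le\Big(\|x_{k-N-1}\|\prod_{i=k-N-1}^{k-2}2d_i\Big)^p\le\|x_{k-N-1}\|^p\exp(O(k))\,d_k^{Np}.$$

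Here $d_k^{Np}\le d_k$, so r-superlinear convergence again gives (5.16) when $K$ is large. This proves the claim.

By the claim, it remains to show that $d_k\to0$. Put $\kappa_k=d_k/(1+d_k)\in(0,1)$. At a non-exceptional index $k>K$, (3.3) becomes

$$\kappa_{k+1}=\big(1+O(2^{-k})\big)\frac{\kappa_k}{1+t_k^2}. \tag{5.17}$$

By (5.14), $t_k$ tends to a limit $T\in(0,\infty]$ along the even indices. For large $j$, at least $K_j/4$ even indices lie strictly between $K_{j-1}$ and $K_j$. Hence (5.17) gives $\kappa_{K_j-1}\to0$.

If $T=\infty$, the same count gives $d_{K_j}^{1/K_j}\to0$. By (3.3),

$$d_{K_j+1}\le2d_{K_j}\big(1+\Gamma^{K_j}d_{K_j}\big)\to0,$$

and (5.17) then shows that $\kappa_k\to0$.

If $T<\infty$, the fraction in (5.14) tends to zero. So $0$ and $1$ are the only possible limit points of $\kappa_k$ along the odd indices. Suppose that $\kappa_k\to1$ along some odd subsequence. On this subsequence $t_k\to0$ by (3.5), and $k+1$ is eventually not exceptional, because $\kappa_{K_j-1}\to0$. Two uses of (5.17) then give $\kappa_{k+2}\to1/(1+T^2)\in(0,1)$, a contradiction. Hence $\kappa_k\to0$ along the odd indices, and by (5.17) along the even ones as well.

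In both situations $d_k\to0$, and (P;$k$) gives q-superlinear convergence. ∎

## 6. Applications

Yabe and Yamaki applied Theorem A to two classes of problems. Boundedness is necessary in both.

The first class consists of least squares problems with $r:R^n\to R^l$, $l\ge n$, solved by the method (L).

The second consists of the problems

$$\min F(x)\quad\text{subject to}\quad h(x)=0,\qquad h:R^n\to R^m,$$

solved by Tapia's SQP method [14]. Its quadratic subproblem has the matrix $B_k=\rho\nabla h(x_k)\nabla h(x_k)^T+A_k$, with a fixed $\rho\ge0$. The matrix $A_k$ is updated by (2.1), with $C=\rho\nabla h\nabla h^T$ and

$$y_k^\sharp=\nabla_x\mathcal L(x_{k+1},\lambda_{k+1})-\nabla_x\mathcal L(x_k,\lambda_{k+1}).$$

Here $\mathcal L=F+\lambda^Th$, and $\lambda_{k+1}$ is the multiplier estimate from the subproblem.

In the next theorem, "locally" means that $x_0$ and $B_0$ are close to their exact values at the solution.

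**Theorem 5** *Let $\{\phi_k\}$ be a prescribed sequence. Each of the following statements holds if and only if $\{\phi_k\}$ is bounded.*

*(a) For given $l\ge n\ge3$, the method (L) converges locally and q-superlinearly on every $C^\infty$ least squares problem, at every local minimizer with a positive definite Hessian.*

*(b) For given $\rho\ge0$, $m\geq1$ and $n\ge m+3$, Tapia's method converges locally and q-superlinearly in $x$ on every $C^\infty$ problem, at every local minimizer where $\nabla h$ has full rank and $\nabla_x^2\mathcal L+\rho\nabla h\nabla h^T$ is positive definite.*

Proof. For bounded sequences, (a) and (b) are contained in Theorems 3 and 4 of [16]. Let $\{\phi_k\}$ be unbounded.

For (a), take the residual of Theorem 1 in the setting (L) and add $l-n$ zero components.

For (b), write $x=(x',x'')\in R^{n-m}\times R^m$. Let $f$ be the function of Theorem 1 in the setting (U) on $R^{n-m}$, and put

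$$F(x)=f(x')+\tfrac12\|x''\|^2,\qquad h(x)=x''.$$

The hypotheses hold at the origin. Start from $x_0=(x_0',0)$ with $A_0=\nabla^2F(x_0)$, where $x_0'$ is one of the starting points of Theorem 1. By induction, $B_k$ is block diagonal, and the second blocks of $s_k$, $z_k$ and $B_k^\sharp s_k$ vanish. The first blocks follow the unstructured iteration for $f$, so (4.1) holds. ∎

## 7. Conclusions

For unit steps and parameters fixed in advance, the bounded sequences treated by Yabe and Yamaki are exactly those that guarantee local and q-superlinear convergence in three or more variables. Infinite differentiability, uniform convexity, an exact initial Hessian and a zero residual do not enlarge this class.

In two variables the class is strictly larger and contains sparse sequences of arbitrary exponential growth. In one variable the parameter has no effect.

We have not characterized the admissible sequences in two variables. Our counterexamples also depend on the sequence and are not analytic, and we do not know whether Theorem 1 holds with a polynomial objective.
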